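# On Gaussian Kernel Truncated-Hinge-Loss Support Vector Machines When Three Classes Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Liu truncated the multicategory hinge loss of Lee, Lin and Wahba to obtain a more accurate classifier with fewer support vectors (SVs). We study how far the global minimizers of their criterion meet this goal, for a Gaussian kernel whose width stays in a fixed compact range. The distribution is piecewise Lipschitz with a positive density on a ball, the Bayes regions are polyhedral, and the most probable class leads by a fixed gap. Suppose that a Bayes region has a corner, as happens when three classes meet inside the ball under a linear Bayes rule. For large tuning parameters $C$ with $\log C\le(\log n)^a$, $a<2$, we prove that the excess truncated-hinge risk is $\exp(-\Theta(\sqrt{\log C}))$ and that the fraction of SVs is $\exp(-(\log C)^{1/2+o(1)})$. As $C\to\infty$ in this range, the number of SVs is therefore $o(n)$ but still $n^{1-o(1)}$. For a three-class linear problem with such a junction, a Lipschitz density and unequal label contamination rates, the excess misclassification rate is at least $n^{-o(1)}$ for all large $C$ bounded by a polynomial in $n$. On the same problem and with the same kernel, the truncated loss based on pairwise differences achieves $n^{-1+o(1)}$.

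*Key words and phrases.* Amoeba, classification, convergence rate, Gaussian kernel, support vectors, truncation.

## 1. Introduction

The cost of evaluating a Support Vector Machine (SVM) is proportional to its number of SVs. For convex losses and noisy labels, this number grows linearly in the sample size $n$ [Ste03, BT07]. Truncation of the loss offers a way around this, since badly misclassified points then cease to be SVs. In binary experiments, [CSWB06] observed much slower growth.

Wu and Liu proposed two multicategory versions of this idea. The robust SVM (RSVM) of [WL07b] truncates a hinge loss of the differences between class scores. The robust multicategory SVM (RMSVM) of [WL07a] truncates the loss of [LLW04], which compares each score with a fixed level. Both are Fisher consistent for suitable truncation levels. The accuracy and sparsity of the RMSVM were supported by a three-class simulation with a Gaussian kernel.

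Later work gives upper bounds for losses based on differences [SW07] and describes the SVs of truncated losses through optimality conditions [WSX20, ZXQ26]. It is also known that Fisher consistent losses can fail when the scores are restricted to be linear [LS13, DGI16]. With a Gaussian kernel this obstruction disappears, and [RK04] found little empirical difference between multicategory schemes. To our knowledge, neither the rate of convergence of the RMSVM nor its number of SVs has been determined.

We show that both are governed by a feature of the problem that Fisher consistency cannot see, namely the points where several classes meet. Our setting is a kernel of fixed width, polyhedral Bayes regions, and a gap between the two largest class probabilities. The main conclusions for global minimizers, with a large tuning parameter $C$ that is at most polynomial in $n$, are these.

- If a Bayes region has a corner, the excess truncated-hinge risk is $\exp(-\Theta(\sqrt{\log C}))$ (Theorem 2.4).
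- The fraction of SVs then follows the same law, up to a factor $\log\log C$ in the exponent (Theorem 3.3). It tends to zero as $C\to\infty$, but more slowly than any power of $n$. This applies to the simulation model of [WL07a].
- If three classes meet under a linear Bayes rule, the density is Lipschitz and the contamination rates are not all equal, the excess misclassification rate also decays more slowly than any power of $n$ (Theorem 3.4).
- For a linear Bayes rule, the RSVM has polynomial rates whether or not three classes meet. The RMSVM has them when no three classes meet (Theorem 4.1).

The reason for the difference is that the RMSVM asks each score to be positive exactly on its own class, and the zero set of an analytic function cannot turn a corner. This obstruction goes back to [MP69]. Our upper bound uses Newman's polynomials [New64] in the manner of [BRS95, KS08]; see [BPS+19] for a multiclass use of that construction. Sharp degree bounds for exact sign representation of an intersection of two majorities are due to [She13]. We need a lower bound on the norm that tolerates errors on an arbitrary small set, and we derive it from the amoeba area inequality of [PR04]. A bound on the surrogate risk does not by itself force SVs or misclassifications. For those we compare the solution with deformed copies of itself, as in the classical method of inner variations.

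Section 2 describes the two machines and determines the risk of the RMSVM. Section 3 treats its SVs and its misclassification rate. Section 4 gives the polynomial cases and two examples, and Section 5 discusses the scope of the results.

## 2. The Truncated-Hinge-Loss Machines and Their Risk

### 2.1. The two machines

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $X$ lies in the closed unit ball $S\subset\mathbb R^d$, $d\ge2$, and $Y\in\{1,\dots,k\}$, $k\ge2$. Write $p_j(x)=P(Y=j\mid X=x)$. Let $H$ be the reproducing kernel Hilbert space of
$$K(x,x')=\exp\big(-|x-x'|^2/(2\sigma^2)\big),$$
where $\sigma$ lies in a fixed interval $[\sigma_0,\sigma_1]\subset(0,\infty)$.

Call $f=(f_1,\dots,f_k)$ *admissible* if $f_j=b_j+h_j$ with $b_j\in\mathbb R$, $h_j\in H$, $\sum_jb_j=0$ and $\sum_jh_j=0$. Put $\|f\|^2=\sum_j\|h_j\|^2$. The classifier is $\operatorname{argmax}_jf_j$, with ties broken arbitrarily. Both machines solve
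$$\min_{f\text{ admissible}}\ \frac1n\sum_{i=1}^nV(f(x_i),y_i)+\frac{\|f\|^2}{2C}.\tag{2.1}$$
With $T_s(u)=\min\{[1+u]_+,\,1+s\}$, their losses are
$$\text{RMSVM:}\quad V(z,y)=\sum_{j\ne y}T_s(z_j),\qquad 0\le s<k-1,$$
$$\text{RSVM:}\quad V(z,y)=T_s\Big(\max_{j\ne y}z_j-z_y\Big),\qquad k\ge3,\quad 0\le s\le\frac1{k-1}.$$

Very large intercepts can be shrunk without changing the loss. For the RMSVM, move two intercepts of opposite signs toward zero by equal amounts as long as both exceed $\|f\|+k$ in absolute value. For the RSVM, shorten any gap larger than $2\|f\|+2$ between consecutive ordered intercepts, and recenter. The resulting intercepts are $O(1+\|f\|)$. Together with the representer theorem, this shows that (2.1) has a global minimizer $\hat f$. Comparison with $f=0$ gives $\|\hat f\|^2\le2kC$.

Almost surely the $x_i$ are distinct, so $\hat h_j=\sum_iv_{ij}K(\cdot,x_i)$ with unique coefficients. Observation $i$ is an SV if some $v_{ij}\neq0$. We write $N_{SV}$ for the number of SVs.

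The following assumption is in force throughout.

**Assumption A.** Finitely many distinct hyperplanes $\{u_a=0\}$, $a\in\mathcal A$, cut the interior of $S$ into open cells. Every intersection of these hyperplanes that meets $S$ also meets its interior. The density $\rho$ of $X$ is bounded below by a positive constant on $S$. On each cell, $\rho$ and the $p_j$ are Lipschitz, the Bayes class $y^*(x)$ is constant, and $p_{y^*}-p_j\ge\gamma>0$ for $j\ne y^*$. Every class is the Bayes class of some cell.

We scale the affine functions $u_a$ so that $|u_a|\le1$ on $S$, and put $\Delta(x)=\min_a|u_a(x)|$.

The problem *has a corner* if, near some interior point of $S$, the Bayes region of some class is a wedge $\{v_1>0,v_2>0\}$. Here $v_1,v_2$ are affine functions that vanish at that point and have independent gradients. If the Bayes rule is an argmax of affine functions and three Bayes regions meet at an interior point, there is a corner. Indeed, one of these convex regions is not locally a halfspace, so it has a face of codimension two inside $S$.

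Define
$$e(x,z)=\rho(x)\sum_yp_y(x)\Big\{V(z,y)-(1+s)I(y\ne y^*(x))\Big\}$$
on $S$, and $e=0$ outside $S$. Put
$$\mathcal E(f)=\int e(x,f(x))\,dx,\qquad G_f(x)=V(f(x),y^*(x)).$$
By Lemma 2.1 below, $\mathcal E(f)$ is the excess of the risk $EV(f(X),Y)$ over its minimum among all measurable sum-to-zero functions. Let $\mathcal R(f)$ be the misclassification rate of $f$ minus the Bayes rate. We abbreviate
$$\ell=\log C,\qquad \nu=\|\hat f\|^2/C,\qquad \delta_n=(\log n)^{3d+4}/n.$$

The letters $c$ and $M$ denote positive constants that may change from line to line and do not depend on $n$, $C$ or $\sigma$. A statement holds *eventually* in a range of $C$ if there is a constant $C_0$ such that, with probability tending to one, it holds simultaneously for all $C\ge C_0$ in that range, all $\sigma\in[\sigma_0,\sigma_1]$ and all global minimizers. Data-driven choices of $C$ and $\sigma$ within these ranges are thus covered.

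### 2.2. Basic estimates

**Lemma 2.1.** *For either loss, let $\sum_jz_j=0$ and $G=V(z,y^*)$. Then*
$$|V(z,y)-(1+s)I(y\ne y^*)|\le G\ \text{ for all }y,\qquad \gamma\rho G\le e(x,z)\le\rho G.$$
*Moreover, $\mathcal R(f)\le\mathcal E(f)/\gamma$.*

**Proof.** Consider the RMSVM. We have $\sum_jT_s(z_j)\ge1+s$: either some $z_j\ge s$, or the sum is at least $\sum_j(1+z_j)=k$. Hence $0\le1+s-T_s(z_{y^*})\le G$. This gives the first bound, and with it $e\le\rho G$. Also
$$e/\rho=(1-p_{y^*})\Big\{\sum_jT_s(z_j)-1-s\Big\}+\sum_{j\ne y^*}(p_{y^*}-p_j)T_s(z_j)\ge\gamma G.$$

For the RSVM, put $d_y=1+s-V(z,y)\ge0$, and let $t$ be the gap between the two largest coordinates of $z$. Then
$$\sum_yd_y\le s+\min(t,1)+(k-1)[s-t]_+\le1+s.$$
Thus $\sum_{y\ne y^*}d_y\le G$. This gives the first bound, and $e/\rho=p_{y^*}G-\sum_{y\ne y^*}p_yd_y$ lies between $\gamma G$ and $G$.

For both losses, $G\ge1$ whenever a class other than $y^*$ maximizes $z$. The last assertion follows. □

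If $\mathcal E(f)$ is below a small constant, every cell contains a point with $G_f<1/2$. For the RMSVM,
$$G_f(x)<1/2\quad\Longrightarrow\quad f_{y^*}(x)>1/2\ \text{ and }\ f_j(x)<-1/2\ \text{ for }j\ne y^*.\tag{2.2}$$
Each $f_j$ is then negative somewhere. Since $|h_j|\le\|f\|$ on $\mathbb R^d$, we get $b_j\le\|f\|$ for all $j$, and hence
$$|b_j|\le k\|f\|.\tag{2.3}$$

The functions $e^{-|x|^2/(2\sigma^2)}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $H$ [SHS06]. Let $H_D$ be the span of those with $|\alpha|\le D$. We use three standard facts.

- **(F1)** Multiplication by a coordinate, and differentiation with respect to a coordinate, map $H_D$ into $H_{D+1}$ with norm at most $M\sqrt{D+1}$. This is read off from the basis.
- **(F2)** Every $h\in H$ is entire, with $|h(\zeta)|\le\|h\|e^{|\zeta|^2/\sigma^2}$ on $\mathbb C^d$. For large $D$ and real $|x|\le2$, both its projection on $H_D$ and its Taylor polynomial of degree $D$ at the origin are within $\|h\|D^{-D/3}$ of $h(x)$. These bounds follow from the Cauchy–Schwarz inequality and from Cauchy's estimate at radius $\sqrt D$. The norm is translation invariant, so the Taylor bound holds around every real center.
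- **(F3)** If $p\ne0$ is a polynomial of degree at most $D$ and $B\subset\mathbb R^m$ is a convex body, then $\{x\in B:|p(x)|\le t\sup_B|p|\}$ has measure at most $4m\,t^{1/D}|B|$. This is the Remez inequality of [BG73].

**Lemma 2.2.** *Fix $A>0$. Put $J(f)=\mathcal E(f)+\|f\|^2/(2C)$ and $R_n=\exp((\log n)^3)$. For either loss, the following hold eventually for $\ell\le A(\log n)^2$.*

*(a) Every admissible $g$ satisfies $J(\hat f)\le3J(g)+6\delta_n$ and $J(\hat f)\le J(g)+n^{-1/3}$.*

*(b) $n^{-1}\sum_iG_{\hat f}(x_i)\le\mathcal E(\hat f)/\gamma+n^{-1/3}$.*

*(c) Any function $\varphi=b+h$ with $\|h\|\le R_n$ and $\sup_S|\varphi|\ge1$ vanishes at no more than $Mn^{1-1/(8d)}$ of the $x_i$.*

**Proof.** Consider all admissible $f$ with $\|f\|\le R_n$, for all $\sigma$. After its intercepts are shrunk, such an $f$ is within $1/n$ on $S$ of a polynomial vector of degree $\lceil\log R_n\rceil$ that is bounded by $MR_n$, by (F2). The corresponding loss functions therefore have an $(M/n)$-net whose log-cardinality is at most $M(\log n)^{3d+3}$.

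By Lemma 2.1, the variable $V(f(X),Y)-(1+s)I(Y\ne y^*(X))$ is bounded, has mean $\mathcal E(f)$, and has second moment at most $M\mathcal E(f)$. Apply Bernstein's inequality on the net. With probability tending to one, the sample mean of this variable is within $\sqrt{\delta_n\mathcal E(f)}+\delta_n$ of $\mathcal E(f)$ for all these $f$. This proves (a) when $\|g\|\le R_n$. For other $g$, (a) is trivial because $J(\hat f)$ is bounded. Hoeffding's inequality on the same net gives (b).

For (c), take $D=\lfloor n^{1/(2d)}\rfloor$ and let $p$ be the Taylor polynomial of $\varphi$ of degree $D$. By (F2), $\sup_S|p|\ge1/2$, and the zeros of $\varphi$ in $S$ lie in $\{|p|\le D^{-D/4}\}$. By (F3), this set has probability at most $MD^{-1/4}$. Sets of this form have VC dimension $O(\sqrt n)$. By the VC inequality [Vap98], their empirical frequencies are uniformly within $n^{-1/5}$ of their probabilities, with probability tending to one. □

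All later arguments are deterministic on the event of Lemma 2.2.

### 2.3. The risk at a corner

We first construct good competitors, following [New64, BRS95].

**Lemma 2.3.** *For each integer $m\ge2$ there is an admissible $g^m$ with $\|g^m\|\le\exp(Mm\log m)$ such that*
$$g^m_j(x)\le-\Delta(x)^{Mm}\qquad\text{whenever }x\in S,\ \Delta(x)\ge2^{-m}\text{ and }j\ne y^*(x).$$

**Proof.** Fix an integer $r$ with $2^{|\mathcal A|}9^{-r}\le1/(2k)$, and let $q(t)=\prod_{i=0}^m(t+2^{-i})^{2r}$. If $2^{-m}\le t\le1$, some $2^{-i}$ is within a factor two of $t$. Hence
$$0\le q(-t)\le9^{-r}q(t),\qquad q(t)\ge t^{2r(m+1)}.$$

For a cell on which the $u_a$ have signs $\omega_a$, put $Q_\omega=\prod_aq(\omega_au_a)$. Let $P_j$ be the sum of $Q_\omega$ over the cells of class $j$. If $x$ lies in cell $\omega$ and $\Delta(x)\ge2^{-m}$, then $Q_{\omega'}(x)\le9^{-r}Q_\omega(x)$ for $\omega'\ne\omega$. So for $j\ne y^*(x)$,
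$$P_j(x)-\frac1k\sum_lP_l(x)\le-\frac{Q_\omega(x)}{2k}\le-\frac{\Delta(x)^{Mm}}{2k}.$$
Take $g^m_j=2k\,e^{(1-|x|^2)/(2\sigma^2)}(P_j-k^{-1}\sum_lP_l)$. Each $Q_\omega$ is a product of $O(m)$ affine factors with bounded coefficients, so (F1) gives the norm bound. □

The next theorem shows that, at a corner, this construction cannot be improved beyond the constant in the exponent.

**Theorem 2.4.** *Consider the RMSVM under Assumption A, and fix $A>0$.*

*(i) Eventually for $\ell\le A(\log n)^2$,*
$$\mathcal E(\hat f)+\nu\le e^{-c\sqrt\ell}+M\delta_n,$$
*where $c$ does not depend on $A$.*

*(ii) If the problem has a corner and $C$ is large, every admissible $f$ with $\|f\|^2\le2kC$, and in particular $\hat f$, satisfies*
$$\mathcal E(f)\ge e^{-M\sqrt\ell}.$$

**Proof.** For (i), let $g=2^{Mm^2}g^m$, with $M$ from Lemma 2.3. Then $G_g=0$ wherever $\Delta\ge2^{-m}$, so $J(g)\le M2^{-m}+e^{M'm^2-\ell}$ for a constant $M'$. Take $m=\lfloor\sqrt{\ell/(2M')}\rfloor$ and apply Lemma 2.2(a).

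For (ii), suppose that $\mathcal E(f)\le e^{-L}$ with $L$ large. We show in three steps that $L\le M\sqrt\ell$.

*Step 1: a sign condition.* The amoeba of a nonzero polynomial $p$ in two variables is the set of points $(\log|\zeta_1|,\log|\zeta_2|)$ with $p(\zeta_1,\zeta_2)=0$ and $\zeta_1,\zeta_2\in\mathbb C\setminus\{0\}$. By [PR04], its area is at most $\pi^2$ times the area of the Newton polygon of $p$. For total degree at most $N$, the area is therefore at most $\pi^2N^2/2$.

If $p$ is real and $(t_1,t_2)$ is outside the amoeba, the product of the four values $p(\pm e^{t_1},\pm e^{t_2})$ is positive. To see this, note that by the argument principle, the number $\mu$ of zeros of $p(\cdot,\zeta_2)$ in $|\zeta_1|<e^{t_1}$ is constant on the circle $|\zeta_2|=e^{t_2}$. For $\zeta_2=\pm e^{t_2}$, the nonreal zeros come in conjugate pairs. In both cases, $p(e^{t_1},\zeta_2)\,p(-e^{t_1},\zeta_2)$ thus has sign $(-1)^\mu$.

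*Step 2: reduction to low degree.* Let $j$ be the class with the corner, and complete $v_1,v_2$ to affine coordinates centered there. The set $\{G_f\ge1/2\}$ has measure at most $Me^{-L}$. By Fubini's theorem, we can fix the other coordinates near zero so that its section $B$ near the corner has area at most $Me^{-L}$. By (2.2), off $B$ we have $f_j>1/2$ in the positive quadrant and $f_j<-1/2$ in the other three.

By (2.3) and (F2), $|f_j|\le M\sqrt C\le e^\ell$ on the complex bidisc $|v_1|,|v_2|\le1$. Let $p$ be its Taylor polynomial in $(v_1,v_2)$ of degree $N=\lfloor32\ell/L\rfloor$. For $|v_1|,|v_2|\le e^{-L/8}$,
$$|f_j-p|\le e^\ell\sum_{m>N}(m+1)e^{-mL/8}\le e^{\ell-(N+1)L/16}\le e^{-\ell}<1/2.$$
So in this square and off $B$, the polynomial $p$ is positive in one quadrant and negative in the other three.

*Step 3: comparison of areas.* Consider $(t_1,t_2)\in[-L/4,-L/8]^2$. The points for which one of $(\pm e^{t_1},\pm e^{t_2})$ lies in $B$ have area at most $e^{L/2}|B|\le1$. At almost all remaining points, the product of the four values of $p$ is negative. By Step 1, these points lie in the amoeba. Therefore
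$$\frac{L^2}{64}-1\le\frac{\pi^2}2\Big(\frac{32\ell}L\Big)^2,$$
and $L\le M\sqrt\ell$. □

Part (ii) does not use optimality. It also applies to every iterate of the d.c. algorithm of [WL07a] started from the convex solution, because those iterates have an objective value no larger than that of $f=0$.

## 3. Support Vectors and Misclassification Rate

### 3.1. Two consequences of optimality

**Lemma 3.1.** *For either loss, on the event of Lemma 2.2, if $\mathcal E(\hat f)$ is below a small constant then*
$$\frac{\nu}{k-1}\le\frac{N_{SV}}n\le M\big(\nu+\mathcal E(\hat f)+n^{-1/(8d)}\big).$$

**Proof.** The empirical loss is a sum of terms $T_s(w_t)$. For the RMSVM, $w_t=f_j(x_i)$ with $j\ne y_i$. For the RSVM, $w_t=\max_{j\ne y_i}f_j(x_i)-f_{y_i}(x_i)$. In both cases $w_t$ is convex and positively homogeneous in $f(x_i)$. Let $\hat w_t$ be its value at $\hat f$.

Replace $T_s(w_t)$ by $[1+w_t]_+$ if $\hat w_t\le s$, and by $1+s$ otherwise. This gives a convex majorant of (2.1) that touches it at $\hat f$, so $\hat f$ minimizes the majorant. Its optimality conditions are
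$$\hat h=-\frac Cn\sum_t\alpha_t\,g_t\,K(\cdot,x_{i(t)}),\qquad\sum_t\alpha_tg_t=0.$$
Here $g_t\in\mathbb R^k$ is a subgradient of $w_t$, projected on the sum-to-zero subspace. The multipliers satisfy $\alpha_t\in[0,1]$, with $\alpha_t=1$ if $-1<\hat w_t\le s$ and $\alpha_t=0$ if $\hat w_t\notin[-1,s]$.

Coordinate $y_{i(t)}$ of $g_t$ is negative. So an observation is an SV exactly when one of its terms has $\alpha_t>0$. Taking the inner product with $\hat h$ and using homogeneity gives
$$n\nu=-\sum_t\alpha_t\hat w_t.\tag{3.1}$$
The lower bound follows, since $\hat w_t\ge-1$ when $\alpha_t>0$. For the upper bound we count three kinds of terms.

- *Terms with $-1/2<\hat w_t\le s$.* These force $G_{\hat f}(x_i)\ge c$. For the RMSVM, either $j\ne y^*$ and $G\ge1/2$, or $j=y^*$ and another score is at least $-s/(k-1)>-1$. For the RSVM, $G\ge1/2$ if $y_i=y^*$, and $G\ge1-s$ otherwise. By Lemma 2.2(b), the number $N_1$ of such terms is at most $Mn(\mathcal E(\hat f)+n^{-1/3})$.
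- *Terms with $-1<\hat w_t\le-1/2$.* By (3.1), there are at most $2(n\nu+sN_1)$ of them.
- *Terms with $\hat w_t=-1$.* Then $x_i$ is a zero of some $\hat f_j+1$ for the RMSVM, or of some $\hat f_j-\hat f_l+1$ for the RSVM. This function exceeds one at any point of Bayes class $j$ with $G_{\hat f}<1/2$. Hence Lemma 2.2(c) applies. □

Next we move the input space slightly. For a polynomial vector field $\xi$ and small $\tau>0$, put $\Psi(x)=x+\tau\xi(x)$. This is a diffeomorphism of the ball of radius 3 onto its image. Count the exterior of $S$ as one more cell. Let $Z_\tau$ be the set of $|x|\le2$ for which $x$ and $\Psi^{-1}x$ do not lie in the same cell, and define
$$I_\tau=\int_{Z_\tau}\big\{e(\Psi^{-1}x,\hat f(x))-e(x,\hat f(x))\big\}\,dx.$$

**Lemma 3.2.** *There is a constant $M_0$, and for each polynomial field $\xi$ there are constants $q$ and $M_\xi$, such that the following holds. On the event of Lemma 2.2, for large $\ell$ and $0<\tau\le\ell^{-q}$,*
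$$\int e(x,\hat f(x))\operatorname{div}\xi(x)\,dx\le\frac{I_\tau}\tau+M_0\sup_S|\xi|\,\mathcal E(\hat f)+\ell^q\nu+M_\xi\tau+\frac{C^{-1}+n^{-1/3}}\tau.\tag{3.2}$$

**Proof.** The function $\hat f\circ\Psi$ need not be admissible, so we approximate it. Let $D=\lceil\ell\rceil$, let $h^D_j$ be the projection of $\hat h_j$ on $H_D$, and put
$$g_j=\hat b_j+\sum_{|\alpha|\le D}\frac{\tau^{|\alpha|}}{\alpha!}\,\xi^\alpha\,\partial^\alpha h_j^D.$$
This $g$ is admissible. By (F2), each $g_j$ is within $2\|\hat f\|D^{-D/3}\le C^{-2}$ of $\hat f_j\circ\Psi$ on $S$. By (F1), for a suitable $q$ the terms with $|\alpha|=m$ have total norm at most $(\tau\ell^{q-1})^m\|\hat h_j\|$. Hence $\|g\|^2\le(1+\tau\ell^q)\|\hat f\|^2$, and Lemma 2.2(a) yields
$$\mathcal E(\hat f)\le\mathcal E(\hat f\circ\Psi)+\tau\ell^q\nu+C^{-1}+n^{-1/3}.\tag{3.3}$$

A change of variables gives
$$\mathcal E(\hat f\circ\Psi)=\int_{|x|\le2}e(\Psi^{-1}x,\hat f(x))\,\big\{1-\tau\operatorname{div}\xi(x)+O(\tau^2)\big\}\,dx.$$
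The set $Z_\tau$ has measure $O(\tau)$. Off $Z_\tau$, the Lipschitz assumption and Lemma 2.1 give
$$|e(\Psi^{-1}x,z)-e(x,z)|\le M_0\,\tau\sup_S|\xi|\;e(x,z).$$
Since $e$ is bounded,
$$\mathcal E(\hat f\circ\Psi)-\mathcal E(\hat f)\le-\tau\int e(x,\hat f(x))\operatorname{div}\xi\,dx+I_\tau+M_0\tau\sup_S|\xi|\,\mathcal E(\hat f)+M_\xi\tau^2.$$
Combine this with (3.3) and divide by $\tau$. □

### 3.2. The number of support vectors

**Theorem 3.3.** *Consider the RMSVM under Assumption A, suppose that the problem has a corner, and fix $a<2$. Eventually for $\log C\le(\log n)^a$,*
$$\exp\big(-M\sqrt{\log C}\,\log\log C\big)\le\frac{N_{SV}}n\le\exp\big(-c\sqrt{\log C}\big).$$

**Proof.** In this range $\sqrt\ell=o(\log n)$. The upper bound thus follows from Theorem 2.4(i) and Lemma 3.1. Also $\varepsilon=\mathcal E(\hat f)$ satisfies
$$e^{-M\sqrt\ell}\le\varepsilon\le e^{-c\sqrt\ell}.\tag{3.4}$$
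By Lemma 3.1, it remains to prove $\nu\ge\exp(-M\sqrt\ell\log\ell)$. We may assume $\nu\le\varepsilon^2$. We show that most of the excess risk then lies away from the hyperplanes, where it can be removed cheaply.

*Step 1: a field that expands near the hyperplanes.* Let $\Gamma=\{x\in S:\Delta(x)=0\}$. We claim that there is a constant $M_1$ such that, for every $\Lambda$, some polynomial field $\xi$ has these properties:

- $\xi\cdot\nabla u_a$ is divisible by $u_a$ for every $a$, and $\xi\cdot x$ is divisible by $1-|x|^2$;
- $|\xi|\le M_1$ and $\operatorname{div}\xi\ge-M_1$ on $S$;
- $\operatorname{div}\xi>\Lambda$ on $\Gamma$.

Let $F$ range over the intersections of one or more of the hyperplanes that meet $S$. Let $m_F$ be the codimension of $F$, and let $o$ be its point nearest the origin. By Assumption A, $|o|<1$. Write $x=o+z+w$, with $z$ parallel to $F$ and $w$ orthogonal to $F$; all three depend on $F$. Put
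$$\phi_F=1-|o+w|^2,\qquad W_F=\phi_F\,w-\big(w\cdot(o+w)\big)z,\qquad\psi_F=\prod_{a:\,F\not\subset\{u_a=0\}}u_a^2.$$
Then $\phi_F\ge0$ on $S$ and $\phi_F>0$ on $F$. Direct computation gives $W_F\cdot x=(1-|x|^2)\,w\cdot(o+w)$. If $u_a$ vanishes on $F$, it also gives $W_F\cdot\nabla u_a=\phi_Fu_a$. So every polynomial multiple of $\psi_FW_F$ has the first property.

For $r>0$, let $\xi_r=\sum_F(r^2+|w|^2)^{-1/2}\psi_FW_F$. Uniformly in $r$, this field is bounded on $S$ and
$$\operatorname{div}\xi_r=\sum_F\psi_F\phi_F\left\{\frac{m_F-1}{(r^2+|w|^2)^{1/2}}+\frac{r^2}{(r^2+|w|^2)^{3/2}}\right\}+O(1).$$
All the summands are nonnegative.

Suppose that $r\to0$ and that points $x_r\in\Gamma$ converge to $x_0$. Let $F$ be the intersection of all the hyperplanes through $x_0$, so that $\psi_F\phi_F>0$ at $x_0$. If $m_F\ge2$, the first term in braces tends to infinity at $x_r$. If $m_F=1$, then $x_r\in F$ for small $r$, and the second term equals $1/r$. By compactness, $\min_\Gamma\operatorname{div}\xi_r\to\infty$.

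Now fix a small $r$, and replace each factor $(r^2+|w|^2)^{-1/2}$ by a polynomial close to it in $C^1(S)$. This proves the claim.

*Step 2: little risk lies near $\Gamma$.* Take $\Lambda=4(M_0M_1+M_1+1)/\gamma$ and the corresponding $\xi$. The divisibility properties give
$$u_a(\Psi x)=u_a(x)(1+O(\tau)),\qquad1-|\Psi x|^2=(1-|x|^2)(1+O(\tau))+O(\tau^2).$$
So $Z_\tau$ has measure $O(\tau^2)$, and $I_\tau=O(\tau^2)$. Apply (3.2) with $\tau=\varepsilon^2$. By (3.4) and $\nu\le\varepsilon^2$, its right side is at most $(M_0M_1+1)\varepsilon$ for large $C$ and $n$.

Choose a constant $\delta\in(0,1)$ such that $\operatorname{div}\xi\ge\Lambda$ on $U=\{x\in S:\Delta(x)<\delta\}$. Since $\operatorname{div}\xi\ge-M_1$ on the rest of $S$,
$$\int_U\rho\,G_{\hat f}\le\frac1\gamma\int_Ue(x,\hat f(x))\,dx\le\frac\varepsilon4.$$

*Step 3: removal of the remaining risk.* Let $m$ be the least integer with $2^{-m}\le\varepsilon^2$, so that $m=O(\sqrt\ell)$. With $g^m$ and $M$ from Lemma 2.3, put
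$$g=\hat f+\big(1+(k+1)\|\hat f\|\big)\,\delta^{-Mm}\,g^m.$$
Where $\Delta\ge2^{-m}$, the added term lowers every score other than that of $y^*$, so $G_g\le G_{\hat f}$. On $S\setminus U$, it brings those scores to $-1$ or below by (2.3), so $G_g=0$. Hence
$$\mathcal E(g)\le\varepsilon/4+M\varepsilon^2\le\varepsilon/3.$$
Lemma 2.2(a) now forces $\|g\|^2\ge C\varepsilon$. On the other hand,
$$\|g\|\le(1+\|\hat f\|)\exp(M\sqrt\ell\log\ell).$$
Together with (3.4), these inequalities give $\nu=\|\hat f\|^2/C\ge\exp(-M\sqrt\ell\log\ell)$. □

### 3.3. The misclassification rate

A function can have a large truncated-hinge risk and still have the correct argmax. To rule this out for $\hat f$, we use a boundary that ends inside $S$ and has different noise levels on its two sides.

**Assumption B.** The density $\rho$ is Lipschitz on $S$. In the Bayes region of class $l$, the label equals $l$ with probability $1-\eta_l>1/k$, and is otherwise uniform over the other classes. One of the hyperplanes, $\Pi$, contains closed $(d-1)$-dimensional balls $B_0$ and $B_1$ that lie in the interior of $S$ and meet no other hyperplane. The Bayes class is the same on both sides of $B_0$. The two sides of $B_1$ have Bayes classes $i$ and $j$ with $\eta_i>\eta_j$.

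Section 4 verifies this for three classes that meet under a linear Bayes rule with unequal contamination rates.

**Theorem 3.4.** *Consider the RMSVM under Assumptions A and B, and fix $A>0$. Eventually for $C\le n^A$,*
$$\exp\Big(-\frac{M\log C}{\sqrt{\log\log C}}\Big)\le\mathcal R(\hat f)\le\exp\big(-c\sqrt{\log C}\big).$$
*In particular, $\mathcal R(\hat f)\ge n^{-M/\sqrt{\log\log n}}$ simultaneously for all $C_0\le C\le n^A$, with probability tending to one.*

**Proof.** Theorem 2.4(i) gives $\mathcal E(\hat f)+\nu\le e^{-c\sqrt\ell}$, and the upper bound follows from Lemma 2.1.

For the lower bound, write $x=(x',t)$, where $x'\in\Pi$ and $t$ is the signed distance to $\Pi$. Class $j$ lies on the side $t>0$ of $B_1$. Put $L=M_2\ell/\sqrt{\log\ell}$, with a constant $M_2$ to be chosen. In this proof, $|z|$ is the maximum norm for $z\in\mathbb R^k$. We show that optimality forbids the scores of $i$ and $j$ to be tied along $B_1$, whereas accurate classification forces such a tie.

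*Step 1: ties are not optimal.* In the Bayes region of class $l$,
$$e/\rho=V(z,l)-\eta_l\Big\{1+s-T_s(z_l)+\frac{V(z,l)}{k-1}\Big\}.$$
If $T_s(z_i)=T_s(z_j)\ge1/2$, then $V(z,i)=V(z,j)\ge1/2$. In that case, the expression for $l=i$ is smaller than that for $l=j$ by at least $(\eta_i-\eta_j)/(2k-2)$.

Call $z$ *tied* if $T_s(z_j)\ge1/2$ and $|T_s(z_i)-T_s(z_j)|\le\theta$. For a small constant $\theta>0$, there is $c_1>0$ such that
$$e(x^-,z)-e(x^+,z)\le-c_1\tag{3.5}$$
whenever $z$ is tied and $x^-,x^+$ are sufficiently close points with Bayes classes $i,j$.

Choose a continuous function $0\le\chi\le1$ that is not identically zero on $\Pi$. Let it be supported in a ball that lies in the interior of $S$, meets $\Pi$ only inside $B_1$, and meets no other hyperplane. The set $Z'=\{0<t<\tau\chi(x',0)\}$ lies in $B_1\times(0,\tau)$ and has measure $c_2\tau$, with $c_2>0$.

Given $\kappa>0$, take a polynomial $\psi$ with $\chi\le\psi\le\chi+\kappa$ on the ball of radius 3. Let $\xi$ be $\psi$ times the unit vector in the $t$ direction. For small $\tau$, points near the sphere or near another hyperplane move by at most $\kappa\tau$. Points near $\Pi$ move by $\tau(\chi(x',0)+O(\kappa))$. So $Z_\tau$ and $Z'$ differ by a set of measure at most $M\kappa\tau$, with $M$ independent of $\kappa$.

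Suppose that $\hat f$ is tied on $B_1\times(0,\tau)$ outside a set of measure $\kappa\tau$. Then (3.5) gives
$$I_\tau/\tau\le-c_1c_2+M\kappa\le-c_1c_2/2,$$
once $\kappa$ is fixed small enough. For $e^{-2L}\le\tau\le e^{-L}$, every other term on either side of (3.2) is arbitrarily small when $C$ and $n$ are large. This uses $\mathcal E(\hat f)+\nu\le e^{-c\sqrt\ell}$, $L=o(\ell)$ and $L=o(\log n)$. So (3.2) is violated, and we conclude:

$(*)$ For every $\tau\in[e^{-2L},e^{-L}]$, the part of $B_1\times(0,\tau)$ on which $\hat f$ is not tied has measure greater than $\kappa\tau$.

*Step 2: at some scale, one power of $t$ dominates.* Let $p$ be the Taylor polynomial of $\hat f$ of degree $D=\lceil15\ell/\log\ell\rceil$. By (F2), $|\hat f-p|\le C^{-3}$ on the ball of radius 2. Write
$$p(x',t)=\sum_{m=0}^Da_m(x')\,t^m,\qquad A_m=\sup_{\Pi\cap S}|a_m|.$$
The vectors $a_m(x')$ have coordinate sum zero. By (2.3), $|p|\le C$ for $x'\in\Pi\cap S$ and $|t|\le1$. A polynomial of degree $D$ bounded by one on $[-1,1]$ has coefficients at most $M^D$. Hence $A_m\le M^DC\le C^2$.

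Consider the nonincreasing convex function $\Phi(\beta)=\max_m(\log A_m-m\beta)$. If $\Phi(2L)\le-\ell$, then $|\hat f|\le(D+2)/C$ on $B_1\times(0,e^{-2L})$. In that case $\hat f$ is tied there, contrary to $(*)$. So $\Phi>-\ell$ on $[L,2L]$.

It follows that every maximizing index on $[L,2L]$ is at most $3\ell/L$. Thus a single index $m$ is maximal on a subinterval of length at least $L^2/(4\ell)$. Write this subinterval as $[\beta-\omega,\beta+\omega]$, so that $\omega\ge M_2^2D/128$, and set $\tau=e^{-\beta}$. Maximality at the two endpoints gives
$$A_{m'}\tau^{m'}\le e^{-|m'-m|\omega}A_m\tau^m\ \text{ for all }m',\qquad\text{and also}\quad A_m\tau^m\ge C^{-1}.$$

Let $\kappa'>0$ be a small constant. By (F3), there is $M_3=M_3(\kappa')$ such that $|a_m(x')|\ge e^{-M_3D}A_m$ outside an exceptional subset of $\Pi\cap S$ of measure at most $\kappa'$. For nonexceptional $x'$ and $\kappa'\tau\le|t|\le\tau$, summing the other powers gives
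$$|\hat f(x',t)-a_m(x')t^m|\le\theta'\,|a_m(x')t^m|,\qquad\theta'=e^{M_3D}\Big(\frac{4e^{-\omega}}{\kappa'}+\frac{C^{-2}}{(\kappa')^{D}}\Big).\tag{3.6}$$
Choose $M_2$ with $M_2^2/128>M_3$. Since $D=o(\ell)$, we then have $\theta'\to0$ as $C\to\infty$.

*Step 3: parity.* Suppose that $\mathcal R(\hat f)<e^{-3L}$. The set on which the classifier differs from $y^*$ then has measure at most $Me^{-3L}\le\kappa'\tau$.

Call $(x',t)\in(B_0\cup B_1)\times(0,\tau)$ *regular* if $x'$ is nonexceptional, $t\ge\kappa'\tau$, and the classifier agrees with $y^*$ at both $(x',t)$ and $(x',-t)$. The other points have measure at most $M\kappa'\tau$. We take $\kappa'$ so small that $M\kappa'<\min(\kappa,|B_0|)$.

At a regular point, put $z=a_m(x')t^m$. This vector is nonzero and has sum zero, so $\max_lz_l\ge|z|/k$. If class $l$ maximizes a vector within $\theta'|z|$ of $z$, then
$$z_l\ge\max_{l'}z_{l'}-2\theta'|z|>0.\tag{3.7}$$
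There are two cases.

- *$m$ is odd.* At a regular point over $B_0$, the same class $l$ wins at $(x',t)$ and at $(x',-t)$. By (3.6), we may apply (3.7) to $z$ and to $-z$. This gives both $z_l>0$ and $-z_l>0$, which is impossible.
- *$m$ is even.* At each regular point over $B_1$, (3.7) holds for both $l=i$ and $l=j$. So $\hat f_i(x',t)$ and $\hat f_j(x',t)$ are positive, with ratio $1+O(\theta')$. Since $T_s(u)=1+\min(u,s)$ for $u>0$, the vector $\hat f(x',t)$ is tied. This contradicts $(*)$.

Therefore $\mathcal R(\hat f)\ge e^{-3L}$. The last assertion of the theorem follows because $\ell/\sqrt{\log\ell}$ is increasing for large $\ell$. □

## 4. Comparisons and Examples

For a linear Bayes rule, the slow rates require both the RMSVM loss and a point where three classes meet. Removing either restores polynomial rates.

**Theorem 4.1.** *Under Assumption A, suppose that one of the following holds.*

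*(a) The machine is the RSVM, and $y^*$ is almost everywhere the unique argmax of polynomials $g_1,\dots,g_k$.*

*(b) The machine is the RMSVM, $y^*$ is almost everywhere the unique argmax of affine functions $g_1,\dots,g_k$, and at no point of $S$ do three of them attain the maximum.*

*Then eventually for $\log C\le(\log n)^2$,*
$$\mathcal R(\hat f)\le M(C^{-c}+\delta_n),\qquad N_{SV}/n\le M(C^{-c}+n^{-c}).$$

**Proof.** We first find a polynomial vector $P$ with sum zero such that, almost everywhere and for all $j\ne y^*$, we have $P_j<P_{y^*}$ in case (a) and $P_j<0$ in case (b). In case (a), it suffices to center the $g_j$.

In case (b), let $R_j$ be the closed convex subset of $S$ on which $g_j$ is maximal. Write $i\sim j$ if $i\ne j$ and the wall $W_{ij}=R_i\cap R_j$ is nonempty. Since there are no triple ties, distinct walls are disjoint. For the same reason, $W_{ij}$ is both open and closed in $S\cap\{g_i=g_j\}$, so it equals that set.

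For $i\sim j$, the convex cap $S\cap\{g_i\ge g_j\}$ meets $R_j$ only in $W_{ij}$. It therefore misses every other wall $W_{i'j}$, and $g_j-g_{i'}\ge c$ on the cap. A segment from the cap to $W_{i'j}$ must cross $W_{ij}$. So on the cap,
$$\operatorname{dist}(x,W_{i'j})\ge\operatorname{dist}(x,W_{ij})+c.$$
Every $x\in S\setminus R_j$ lies in one of these caps, as one sees by following a segment from the interior of $R_j$ to $x$.

Let $\varphi_{ij}=\varphi_{ji}$ be a polynomial within a factor two of $\exp(-\Lambda\operatorname{dist}(x,W_{ij}))$ on $S$. Let $Q$ be the product of $(g_i-g_j)^2$ over all walls, and put
$$P_j=Q\sum_{i\sim j}\frac{\varphi_{ij}}{g_j-g_i}.$$
These are polynomials, and they sum to zero by antisymmetry. At a point outside $R_j$ and off the walls, exactly one term of $P_j$ is negative. For a large constant $\Lambda$, it outweighs the others, so $P_j<0$ there.

In both cases, take $g=C^{1/3}e^{(1-|x|^2)/(2\sigma^2)}P$. Then $G_g=0$ unless one of finitely many fixed nonzero polynomials is smaller than $C^{-1/3}$ in absolute value. By (F3), $J(g)\le MC^{-c}$. The conclusions follow from Lemmas 2.2(a), 2.1 and 3.1. □

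**Example 1: the simulation model of [WL07a].** The input is uniform on the unit disc, which is divided into six equal sectors with classes $1,2,2,1,3,3$. Labels are changed, here independently, with probability 10% or 20%. The RMSVM uses $s=1$. The width $\sigma$ is a quartile of the between-class distances, so it lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

For suitable linear functions $v_1,v_2$ bounded by one on the disc, classes 1, 2 and 3 occupy $\{v_1v_2<0\}$, $\{v_1,v_2>0\}$ and $\{v_1,v_2<0\}$. Assumption A holds, and class 2 has a corner at the origin. For $C=n^A$ with any $A>0$, Theorem 3.3 gives
$$N_{SV}=n\exp\big(-(\log n)^{1/2+o(1)}\big).$$
The Bayes rule is the argmax of $0$, $v_1v_2(3+v_1)$ and $v_1v_2(3-v_1)$. By Theorem 4.1(a), the RSVM with the same $C$ has only $O(n^{1-c})$ SVs, with $c>0$ depending on $A$. Assumption B fails in this example, and we claim no lower bound on its misclassification rate.

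**Example 2: three classes with a linear Bayes rule.** Let $X$ be uniform on $S$. Let $y^*$ be the argmax of three affine functions $g_1,g_2,g_3$, each of which is the unique maximum somewhere in $S$. Contaminate the labels uniformly at rates $\eta_1,\eta_2,\eta_3<2/3$ that are not all equal.

Suppose that the three regions meet at an interior point. The three gradients are then affinely independent, and Assumption A holds. Choose $i,j$ with $\eta_i>\eta_j$, and let $l$ be the third class. On $\Pi=\{g_i=g_j\}$, the function $g_i-g_l$ changes sign at the meeting point. Where it is positive, $\Pi$ separates classes $i$ and $j$. Where it is negative, $\Pi$ runs through the interior of class $l$. So Assumption B holds.

Table 1 collects the consequences of Theorems 3.3, 3.4 and 4.1.

**Table 1.** Rates in Example 2 for $C=n^A$, with $A$ a sufficiently large constant.

| Machine | The three regions | Excess misclassification rate | Number of SVs |
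|---|---|---|---|
| RMSVM | have no common point in $S$ | at most $n^{-1+o(1)}$ | $O(n^{1-c})$ |
| RMSVM | meet inside $S$ | $o(1)$, but $n^{-o(1)}$ | $o(n)$, but $n^{1-o(1)}$ |
| RSVM | either case | at most $n^{-1+o(1)}$ | $O(n^{1-c})$ |

## 5. Discussion

Under Assumption A, truncation does give the RMSVM a vanishing fraction of SVs. At a corner, however, the gain under polynomial tuning is smaller than every power of $n$. The RSVM and the RMSVM are both Fisher consistent, satisfy the same inequalities in Lemma 2.1, and use the same universal kernel. Yet on a three-class problem with a linear Bayes rule, their misclassification rates can differ by a factor $n^{1-o(1)}$.

The restriction on $C$ is necessary. By Theorem 2.4(i), the choice $\log C=A(\log n)^2$ with $A$ large gives $\mathcal R(\hat f)\le M\delta_n$. By Theorem 2.4(ii), a polynomial rate for the truncated-hinge risk at a corner requires $\log C\ge c(\log n)^2$. Kernel widths that shrink with $n$, as studied for the binary hinge loss in [SS07], are outside the scope of our theorems.

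Three questions remain open. The bounds of Theorem 3.3 differ by a factor $\log\log C$ in the exponent. The bounds of Theorem 3.4 are both $C^{-o(1)}$ but do not match, and the lower one uses unequal contamination rates. Finally, these two theorems concern global minimizers, and it would be useful to know when the local solutions found by the d.c. algorithm behave in the same way.
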